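# Curvature and the exactness of Fermat distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite sample in a geodesic space, we ask when its Fermat distance, the shortest-path distance with edge lengths raised to a power $q$, is exactly the continuous geodesic distance induced by the nearest-neighbour density estimate. Equality is known for $q=2$ in Euclidean space. We show that any negative curvature destroys it, even for arbitrarily dense samples, and that any larger power restores it. If curvature is at least $-\kappa$, equality holds once the gaps in the sample are smaller than a constant times $\sqrt{(q-2)/\kappa}$, whatever the dimension. This order is sharp as $q\downarrow2$. For $n$ random points on a closed manifold of dimension $m\ge3$ with some negative curvature, the transition occurs at $q-2\asymp(\log n/n)^{2/m}$.

## 1 Introduction

Suppose the data form a finite subset $P$ of a geodesic metric space $(\mathcal X,d)$, and write $r_P(x)=\min_{p\in P}d(x,p)$. For $q>1$ and $a,b\in P$, define

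$$
N_P(a,b)=q2^{q-1}\inf_{\gamma}\int_\gamma r_P^{\,q-1}\,\mathrm ds,
\qquad
D_P(a,b)=\min_{p_0,\dots,p_j}\sum_{i=1}^j d(p_{i-1},p_i)^q. \tag{1}
$$

The infimum is over Lipschitz paths in $\mathcal X$ from $a$ to $b$, and the minimum is over chains in $P$ from $a$ to $b$. The space might be a sphere, a hyperbolic space, or a space of covariance matrices.

The first quantity is the *nearest-neighbour metric*. It is a density-based distance of the kind used in clustering and semi-supervised learning [2, 12], with the density replaced by its nearest-neighbour estimate. The second is the sample *Fermat distance*. We call $P$ *exact* if the two agree on every pair of its points, and our goal is to decide when this happens.

Agreement is not to be expected from the definitions. The first distance minimises a non-smooth functional over all paths, which need not meet the sample between their end-points. The second is a graph computation.

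Most results connecting graph distances with continuous ones are asymptotic or approximate. Building on Euclidean first-passage percolation [8], the works [7, 9] identify the limit of $D_P$ for random samples on manifolds. Rates and sparse approximations are studied in [11], and graph estimators of conformal metrics in [13].

For a fixed sample, the closest work concerns $\mathcal X=\mathbb R^m$ and $q=2$. Cohen et al. [5] showed that the distances in (1) agree within a constant factor. Chu, Miller and Sheehy [4] proved that they are equal, and left open how far this identity extends, in particular to higher powers.

**Contribution and earlier ideas.** We determine the powers for which the identity extends to dense samples of a closed Riemannian manifold, which is the setting of [9]. In dimension at least two the answer is as follows.

| | Sectional curvature $\ge0$ | Some negative sectional curvature |
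|---|---|---|
| $1<q<2$ | arbitrarily dense samples can fail | arbitrarily dense samples can fail |
| $q=2$ | every sample is exact | arbitrarily dense samples can fail |
| $q>2$ | every sample is exact | **every sufficiently dense sample is exact** |

The main result is the last entry, with a dimension-free density requirement of sharp order. The other positive entries, including the Euclidean identity for higher powers, follow from it.

From [4] we take the strategy of moving the sample onto a special curve, according to graph distance from a source, and extending this map by a Kirszbraun theorem. Our curve is a hyperbolic version of the screw lines of von Neumann and Schoenberg [14], and the extension theorem is due to Lang and Schroeder [10]. We also use a variant of Legendre's classical device of bounding a second variation by a total derivative. The new step is an anisotropic modification of the length functional which makes that device work in negative curvature.

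## 2 The method and its rationale

### 2.1 Shortest chains, as computing $N_P$

On a minimising geodesic of length $\ell$ between two sample points, we have $r_P\le\min(s,\ell-s)$ at arc length $s$. Moreover,

$$
q2^{q-1}\int_0^\ell\min(s,\ell-s)^{q-1}\,\mathrm ds=\ell^q. \tag{2}
$$

Hence $N_P\le D_P$ always. When $P$ is exact, the variational problem in (1) is solved by running Dijkstra's algorithm with weights $d(p,p')^q$ and joining consecutive points of the resulting chain by geodesics. This takes $O(|P|^2)$ distance evaluations and arithmetic operations.

The next two subsections explain the reverse inequality informally. The proof does not rely on them.

### 2.2 A feature map, as a change of space

Give each $p\in P$ the coordinate $t=D_P(a,p)$. Using the feature map of a translation-invariant kernel on $\mathbb R$, we build a curve $\psi$ in hyperbolic space with $d(\psi(s),\psi(t))^q\ge|s-t|$, and with equality at short range. No chain on this curve costs less than the difference of its end coordinates.

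The map $p\mapsto\psi(D_P(a,p))$ extends to a 1-Lipschitz map on $\mathcal X$. Such a map increases neither speed nor distance to the sample. It therefore suffices to treat samples lying in a thin tube in hyperbolic space.

### 2.3 A discount, as a source of instability

Near an isolated sample point in the Euclidean plane, the map $z\mapsto z^q/q$ turns $|z|^{q-1}|\mathrm dz|$ into ordinary length. Geodesics which miss the point become straight lines, and are neutrally stable under parallel displacement. Negative curvature tends to make them strictly stable. One therefore cannot expect to exclude them using the second variation of (1).

Instead we make it slightly cheaper to move *around* a sample point, by a relative amount of order $r^2$ at distance $r$. Radial motion costs the same as before. We show that, for the discounted length, every non-radial path is unstable. Its minimisers then receive no discount, so they also minimise the original length.

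## 3 Theory

### 3.1 Setup and assumptions

**Assumption 1.** The geodesic space $\mathcal X$ has curvature at least $-\kappa$, where $\kappa>0$. That is, the distance between any two points of a geodesic triangle is at least the corresponding distance in the triangle with the same side lengths in the plane of constant curvature $-\kappa$.

By Toponogov's theorem, this holds for complete connected Riemannian manifolds with sectional curvature at least $-\kappa$ [3].

**Assumption 2.** Any two points of $P$ are joined by a minimising geodesic on which $r_P\le h$, where $h>0$.

This holds when $h$ is the *covering radius* $\sup_{x}r_P(x)$. It also holds if $P$ is an $h$-dense subset of a convex region, or if $h=\operatorname{diam}P$.

### 3.2 Shortest paths in $\mathcal X$ and in $P$

**Theorem 1.** *For each $\bar q>2$ there is $c>0$, depending only on $\bar q$, with the following property. Let $2<q\le\bar q$, and let Assumptions 1 and 2 hold with*

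$$
h\le c\sqrt{\frac{q-2}{\kappa}}.
$$

*Then $P$ is exact. Moreover, every unit-speed path attaining the infimum in (1) is a concatenation of minimising geodesics between points of $P$.*

The proof is in the appendix. It requires no bound on dimension, on injectivity radius, on curvature from above, or on the separation of the sample points.

### 3.3 The role of curvature and of the power

For a closed connected Riemannian manifold $\mathcal M$ of dimension at least two, let $h_*(\mathcal M,q)$ be the infimum of the covering radii of its inexact finite subsets. We set $h_*=\infty$ if there are none.

**Nonnegative curvature.** A space of nonnegative curvature satisfies Assumption 1 for every $\kappa>0$. Taking $h=\operatorname{diam}P$ and $\kappa$ small gives exactness for $q>2$. The cost of a fixed path and the value $D_P(a,b)$ are both continuous in $q$, so the inequality between them persists at $q=2$. We obtain:

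**Proposition 1.** *In a geodesic space of nonnegative curvature, every finite set is exact for every $q\ge2$.*

This covers Hilbert spaces, spheres, Grassmannians and the quadratic Wasserstein space over $\mathbb R^m$ [1, §7.3].

**Sharp corners.** All our counterexamples have the same form. Let $a,o,b\in P\subset\mathcal M$, and put $\ell_1=d(o,a)$ and $\ell_2=d(o,b)$. Let $\theta$ be the angle at $o$ between minimising geodesics to $a$ and $b$. Call the triple a *corner of scale $\ell$* if:

1. $\ell_1,\ell_2\in[\ell,2\ell]$, and all other points of $P$ are at distance at least $5\ell$ from $o$;
2. $d(a,b)^q\ge\ell_1^q+\ell_2^q$;
3. $0<\theta<\pi/q$.

A set containing a corner is inexact. Indeed, a chain from $a$ to $b$ which leaves the triple has two edges of length at least $3\ell$. The first two conditions therefore give $D_P(a,b)=\ell_1^q+\ell_2^q$.

By (2), this is the cost of the broken geodesic through $o$ when, on each edge, $r_P$ is bounded above by the distance to the nearer end. We now alter that path within a small distance $t$ of $o$. In the tangent plane spanned by the two edges, $z\mapsto z^q/q$ maps the sector between them to a sector of angle $q\theta<\pi$. There, replace the two radii, of total length $2t^q/q$, by the chord, of length $(2t^q/q)\sin(q\theta/2)$. The exponential map preserves distance to $o$ and distorts length by a factor $1+O(t^2)$. Thus $N_P(a,b)<D_P(a,b)$.

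A triple satisfying these conditions can be completed to an inexact set of covering radius at most $5\ell$, by adding a finite $\ell$-dense subset of $\{x:d(o,x)\ge5\ell\}$.

**Powers below two.** The function $x\mapsto2\sin(\pi x/2)-2^x$ is strictly concave on $[1/2,1]$ and vanishes at both ends. For $1<q<2$ we can therefore choose $0<\theta<\pi/q$ with $(2\sin(\theta/2))^q>2$. Take $\ell_1=\ell_2=\ell$. As $\ell\to0$ we have $d(a,b)/\ell\to2\sin(\theta/2)$, so corners exist at all small scales. Hence:

**Proposition 2.** *If $1<q<2$, then $h_*(\mathcal M,q)=0$ for every $\mathcal M$.*

**Negative curvature.** Suppose the minimum sectional curvature of $\mathcal M$ is $-\kappa<0$, and let $q\ge2$. Consider triples for which the plane of the two edges has curvature $K$, and

$$
K\le-\frac\kappa2,\qquad \ell_1,\ell_2\in[\ell,2\ell],\qquad
\frac{\kappa\ell^2}{40}\le\frac\pi2-\theta\le\frac{\kappa\ell^2}{20}. \tag{3}
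$$

The standard expansion of distance in normal coordinates is, uniformly on $\mathcal M$,

$$
d(a,b)^2=\ell_1^2+\ell_2^2-2\ell_1\ell_2\cos\theta-\tfrac13K\ell_1^2\ell_2^2\sin^2\theta+O(\ell^5).
$$

Under (3), the last three terms sum to at least $\kappa\ell^2\ell_1\ell_2(\frac16-\frac1{10}-o(1))$. For all sufficiently small $\ell$, it follows that

$$
d(a,b)^q>(\ell_1^2+\ell_2^2)^{q/2}\ge\ell_1^q+\ell_2^q.
$$

Also $\pi/2-\pi/q\le q-2$, so $\theta<\pi/q$ whenever

$$
q-2<\kappa\ell^2/40. \tag{4}
$$

For $q=2$, every small $\ell$ is allowed. For $q$ slightly above $2$, take $\ell^2=41(q-2)/\kappa$. Combining these constructions with Theorem 1 gives:

**Proposition 3.** *Let the minimum sectional curvature of $\mathcal M$ be $-\kappa<0$. Then $h_*(\mathcal M,2)=0$, and $h_*(\mathcal M,q)>0$ for every $q>2$. There is an absolute constant $c>0$ such that, for all $q>2$ sufficiently close to $2$ (depending on $\mathcal M$),*

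$$
c\sqrt{\frac{q-2}{\kappa}}\le h_*(\mathcal M,q)\le33\sqrt{\frac{q-2}{\kappa}}.
$$

## 4 Random samples

We now show that the corners above also arise by chance. Let $\mathcal M$ be as in Proposition 3, of dimension $m$. Let $P_n$ consist of $n$ independent points drawn from a continuous, strictly positive density. Constants in this section may depend on $\mathcal M$, the density and $\bar q$.

**Above the threshold.** The manifold can be covered by $O(h^{-m})$ balls of radius $h/2$, each of which is empty with probability at most $e^{-cnh^m}$. With probability tending to one, the covering radius is therefore at most $C(\log n/n)^{1/m}$. Theorem 1 then applies as soon as $q-2\ge C'(\log n/n)^{2/m}$.

**Below the threshold.** Let $m\ge3$ and $\ell=(\beta\log n/n)^{1/m}$, with $\beta>0$ a small constant. Replace $P_n$ temporarily by a Poisson process with the same mean measure. Near a point where curvature $-\kappa$ is attained, choose at least $c\ell^{-m}$ disjoint balls of radius $6\ell$.

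Call a ball *good* if it contains exactly three sample points, these satisfy (3), and $o$ is within $\ell$ of the centre. By continuity, the curvature condition holds for a fixed positive proportion of planes. The angle condition has width of order $\ell^2$. Admissible triples thus have volume at least $c\ell^{3m+2}$, and each ball is good with probability at least

$$
c(n\ell^m)^3\ell^2e^{-Cn\ell^m}\ge c\,\ell^2n^{-C\beta}
$$

for large $n$. These events are independent. Their probabilities sum to at least $c\ell^{2-m}n^{-C\beta}$, which exceeds $n^{1/4}$ for small $\beta$ and large $n$, since $1-2/m\ge1/3$.

The probability that no ball is good is therefore at most $\exp(-n^{1/4})$. Conditioning the process to have exactly $n$ points multiplies this bound by $O(\sqrt n)$. Under (4), a good ball contains a corner. To summarise:

**Proposition 4.** *There are $c,C>0$ such that, with probability tending to one:*

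1. *$P_n$ is exact for all $q$ with $2+C(\log n/n)^{2/m}\le q\le\bar q$;*
2. *if $m\ge3$, then $P_n$ is inexact for all $q$ with $2\le q\le2+c(\log n/n)^{2/m}$.*

## 5 Conclusion

For any power above two, the Fermat distance of a sufficiently dense sample on a closed manifold is itself a continuous geodesic distance. Limit theorems and algorithms for $D_P$ thus apply to the nearest-neighbour metric with no approximation error. The power two is a borderline case, at which exactness of all dense samples characterises nonnegative curvature.

There are several limitations. The constant in Theorem 1 comes from a compactness argument and is not explicit, and we do not determine the order of $h_*$ as $q\to\infty$. For random samples on surfaces we prove only the sufficient condition. Finally, edges are weighted using the metric of $\mathcal X$. If a submanifold is known only through chordal distances, Proposition 1 applies in the surrounding Euclidean space, where paths may leave the submanifold.

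## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] A. Bijral, N. Ratliff and N. Srebro. Semi-supervised learning with density based distances. *UAI*, 2011.

[3] D. Burago, Y. Burago and S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.

[4] T. Chu, G. Miller and D. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. *SODA*, 2020.

[5] M. Cohen, B. Fasy, G. Miller, A. Nayyeri, D. Sheehy and A. Velingker. Approximating nearest neighbor distances. *WADS*, 2015.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.

[7] P. Groisman, M. Jonckheere and F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli*, 2022.

[8] C. D. Howard and C. M. Newman. Euclidean models of first-passage percolation. *Probability Theory and Related Fields*, 1997.

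[9] S. J. Hwang, S. Damelin and A. Hero. Shortest path through random points. *Annals of Applied Probability*, 2016.

[10] U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geometric and Functional Analysis*, 1997.

[11] A. Little, D. McKenzie and J. Murphy. Balancing geometry and density: path distances on high-dimensional data. *SIAM Journal on Mathematics of Data Science*, 2022.

[12] Sajama and A. Orlitsky. Estimating and computing density based distance metrics. *ICML*, 2005.

[13] J. Taupin. Estimation of conformal metrics. arXiv:2602.16466, 2026.

[14] J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the AMS*, 1941.

## Appendix A. Supporting results and proof of Theorem 1

Throughout, $2<q\le\bar q$ and $\alpha=q-1$. Constants denoted by $c$ or $C$, with or without subscripts, depend only on $\bar q$. We write $\mathbb H$ for a hyperbolic space of curvature $-1$ and finite dimension at least three.

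We use the following case of [10, Theorem A]: *if $\mathcal X$ satisfies Assumption 1 with $\kappa=1$, then every 1-Lipschitz map from a subset of $\mathcal X$ to $\mathbb H$ has a 1-Lipschitz extension to $\mathcal X$.*

### A.1 Moving the sample to hyperbolic space

**Lemma 1.** *Under Assumption 2, with $L=18h$, we have $D_P(p,p')\le L^{q-1}d(p,p')$ for all $p,p'\in P$.*

*Proof.* Put $\ell=d(p,p')$. If $\ell\le h$, use the single edge. Otherwise divide the geodesic of Assumption 2 into at most $2\ell/h$ pieces of length at most $h$, and move each division point to a nearest sample point. The resulting chain costs at most $(2\ell/h)(3h)^q=6(3h)^{q-1}\ell\le L^{q-1}\ell$. ∎

**Lemma 2.** *Let $0<L^2\le3(q-2)$ and let $\mathcal T\subset\mathbb R$ be finite. There are a space $\mathbb H$, a map $\psi:\mathcal T\to\mathbb H$ and a geodesic $\sigma:\mathbb R\to\mathbb H$ of constant speed at most $L^{1-q}$, such that for $s,t\in\mathcal T$ we have $d(\psi(t),\sigma(t))\le L$ and*

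$$
|s-t|^{1/q}\le d(\psi(s),\psi(t))\le\max\{|s-t|^{1/q},\,L^{1-q}|s-t|\}. \tag{5}
$$

*Proof.* Let $u\in(0,L)$ solve $u\tanh u=(L/q)\tanh L$. Put $A=\cosh L/\cosh u$ and $\omega=u/L^q$, and define

$$
g(t)=\begin{cases}A\cosh(\omega t)-\cosh(t^{1/q}),&0\le t\le L^q,\\0,&t>L^q.\end{cases}
$$

The choices of $u$ and $A$ give $g(L^q)=g'(L^q)=0$.

With $y=t^{1/q}$, the derivative of $\cosh(t^{1/q})$ is $\sinh y/(qy^{q-1})$. This is nonincreasing for $y\le L$, because $y\coth y\le1+y^2/3\le q-1$. Hence $g$ is convex on $[0,\infty)$.

Pólya's criterion [6, §XV.3] states that a continuous even function which is convex on $[0,\infty)$ and tends to zero is positive definite. So there are Euclidean feature vectors $\phi(t)$, $t\in\mathcal T$, with $\langle\phi(s),\phi(t)\rangle=g(|s-t|)$. In the hyperboloid model, set

$$
\psi(t)=\big(\sqrt A\cosh\omega t,\ \sqrt A\sinh\omega t,\ \phi(t)\big),\qquad
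\sigma(t)=(\cosh\omega t,\ \sinh\omega t,\ 0).
$$

Since $g(0)=A-1$, the point $\psi(t)$ lies on the hyperboloid. The speed of $\sigma$ is $\omega\le L^{1-q}$, and $\cosh d(\psi(t),\sigma(t))=\sqrt A\le\cosh L$. Furthermore,

$$
\cosh d(\psi(s),\psi(t))=A\cosh\omega(s-t)-g(|s-t|).
$$

This proves (5) when $|s-t|\le L^q$.

For $|s-t|=xL^q$ with $x\ge1$, we need $\cosh(Lx^{1/q})\le A\cosh(ux)\le\cosh(Lx)$. The three functions agree at $x=1$. Applying $x\,\mathrm d/\mathrm dx$ to their logarithms, the claim follows from

$$
\tfrac Lq x^{1/q}\tanh(Lx^{1/q})\le x^{2/q}\,\tfrac Lq\tanh L\le ux\tanh(ux)\le Lx\tanh(Lx).
$$

Here the first inequality uses concavity of $\tanh$, and the second uses $q\ge2$ and the definition of $u$. ∎

### A.2 The discounted length

Let $S\subset\mathbb H$ be finite, within Hausdorff distance $\delta$ of a geodesic segment $\Sigma$. For $p\in S$, write $r_p=d(\cdot,p)$ and $\nu_p=\nabla r_p$, and put $r=r_S$. For a constant $\mu>0$, to be chosen in Lemma 5, define

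$$
F_p(x,v)=r_p^\alpha\Big(|v|^2-\min\{\mu r_p^2,\tfrac34\}\big(|v|^2-\langle v,\nu_p\rangle^2\big)\Big)^{1/2},
$$

with $F_p(p,\cdot)=0$, and

$$
F(x,v)=\min\Big\{\sum_{p\in S}F_p(x,v_p):\ \sum_{p\in S}v_p=v\Big\}. \tag{6}
$$

The function $F$ is continuous, is a norm in $v$ when $x\notin S$, and satisfies

$$
\tfrac12r^\alpha|v|\le F(x,v)\le r^\alpha|v|. \tag{7}
$$

Consequently $F$ induces a length metric $d_F$ which has the usual topology and compact closed balls. Shortest paths therefore exist [3, §2.5]. Away from $S$ they are locally Lipschitz, and their length is the integral of $F$, as for any continuous Finsler norm.

A shortest path visits each point of $S$ at most once. One which joins two points of $S$ thus splits into finitely many *arcs*, by which we mean shortest paths that meet $S$ exactly at their two ends.

**Lemma 3.** *Every arc $\gamma$ is a radial geodesic near each end, and satisfies $r\le C_0\delta$, with $C_0$ independent of $\mu$. In any minimising decomposition (6) at $x\notin S$, if $v_p\ne0$ then $r_p\le2r$.*

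*Proof.* If $r_p>2r$ and $v_p\ne0$, then $F_p(x,v_p)\ge\frac12r_p^\alpha|v_p|>r^\alpha|v_p|$. Transferring $v_p$ to a nearest sample point would strictly reduce the sum, by the triangle inequality. This proves the last assertion.

It follows that $F=F_p$ on a small ball around $p$. There $F_p(x,v)\ge r_p^\alpha|\langle v,\nu_p\rangle|$, with equality only for radial $v$. A shortest path from $p$ is therefore radial until it leaves the ball.

Now consider a maximal subpath on which $r>4\delta$, of hyperbolic length $\ell$. Its $F$-length is at least $\frac12(4\delta)^\alpha\ell$. Its ends are within $5\delta$ of $\Sigma$, and nearest-point projection onto $\Sigma$ is 1-Lipschitz. Travelling to $\Sigma$, along $\Sigma$, and back therefore costs at most $2(6\delta)^q+\delta^\alpha\ell$. Since $\delta^\alpha\le\frac14(4\delta)^\alpha$, minimality gives $\ell\le48(3/2)^\alpha\delta$. Finally, $r\le4\delta+\ell$ on the subpath. ∎

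We assume from now on that $\mu(2C_0\delta)^2<3/4$. Parametrise an arc by hyperbolic arc length $s\in[0,\ell]$, and choose measurably a minimising decomposition $\gamma'=\sum_pv_p$. Then $1\le\sum_p|v_p|\le2$.

Call $p$ *active* at $s$ if $v_p(s)\ne0$. All sums below are over active points. For these, $F_p$ is smooth near $(\gamma,v_p)$. We identify tangent spaces along $\gamma$ by parallel transport.

Write $\partial_vF_p$ for the gradient in $v$, and $\partial_xF_p$ for the gradient in $x$ with $v$ transported in parallel. Given $v,\zeta,u\in T_x\mathbb H$, let $J$ be the Jacobi field along $\epsilon\mapsto\exp_x(\epsilon\zeta)$ with $J(0)=v$ and $J'(0)=u$, and set

$$
B_p(x,v;\zeta,u)=\frac{\mathrm d^2}{\mathrm d\epsilon^2}\Big|_{\epsilon=0}F_p\big(\exp_x(\epsilon\zeta),J(\epsilon)\big).
$$

If $u=\beta v$ for a scalar $\beta$, then $J$ agrees to second order with $(1+\epsilon\beta)$ times the field for $u=0$. By homogeneity,

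$$
B_p(x,v;\zeta,\beta v)=B_p(x,v;\zeta,0)+2\beta\langle\partial_xF_p(x,v),\zeta\rangle. \tag{8}
$$

**Lemma 4.** *Along the interior of an arc there is a locally Lipschitz, nonvanishing field $\Pi$ such that, almost everywhere,*

$$
\Pi=\partial_vF_p(\gamma,v_p)\ \text{ for every active }p,\qquad
\Pi'=\sum_p\partial_xF_p(\gamma,v_p). \tag{9}
$$

*Let $\zeta$ be a Lipschitz field vanishing at both ends. Suppose $\zeta'=\sum_pu_p$, where the $u_p$ are measurable and $|u_p|/|v_p|$ is bounded. Then*

$$
\int_0^\ell\sum_pB_p(\gamma,v_p;\zeta,u_p)\,\mathrm ds\ge0. \tag{10}
$$

*Proof.* Transferring velocity between two active points in (6) shows that their gradients $\partial_vF_p$ agree. Call the common value $\Pi$. By homogeneity, $\langle\Pi,\gamma'\rangle=F(\gamma,\gamma')\ge r^\alpha/2$.

Jacobi fields are linear in their initial data. The velocity of $\gamma_\epsilon=\exp_\gamma(\epsilon\zeta)$ is therefore $\sum_pJ_p(\epsilon)$, where $J_p$ has initial data $(v_p,u_p)$. Hence

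$$
\epsilon\mapsto\int_0^\ell\sum_pF_p(\gamma_\epsilon,J_p(\epsilon))\,\mathrm ds
$$

bounds the $F$-length of $\gamma_\epsilon$ from above, with equality at $\epsilon=0$. It thus has a minimum at zero.

We may differentiate twice under the integral, because $|u_p|/|v_p|$ is bounded and, by Lemma 3, so is $|\zeta|/r$. The second derivative gives (10). The first gives

$$
\int_0^\ell\Big(\sum_p\langle\partial_xF_p,\zeta\rangle+\langle\Pi,\zeta'\rangle\Big)\mathrm ds=0.
$$

Every Lipschitz $\zeta$ of compact support is admissible, by taking $u_p=|v_p|\zeta'/\sum_{p'}|v_{p'}|$. This yields the equation for $\Pi'$ in the sense of distributions, and its right-hand side is locally bounded. ∎

### A.3 Two pointwise inequalities

For nonzero vectors $\Pi$ and $\zeta$, let $\varrho=|\Pi|^{1/\alpha}$. Let $\zeta_\parallel$ and $\zeta_\perp$ be the components of $\zeta$ parallel and orthogonal to $\Pi$. Define

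$$
V(\Pi,\zeta)=\alpha\varrho^{\alpha-1}|\zeta|^2+\mu\varrho^{\alpha+1}W(\Pi,\zeta),\qquad
W(\Pi,\zeta)=|\zeta_\perp|^2\Big(2(q-2)\frac{|\zeta_\parallel|^2}{|\zeta|^2}-(q+2)\Big).
$$

The function $V$ is smooth, and even in each argument. It does not depend on $p$, which is why we need no regularity of the set of active points.

Fix $x\ne p$ and $v\ne0$, and write

$$
\nu=\nu_p,\qquad U=v/|v|,\qquad \eta=\langle\zeta,\nu\rangle,\qquad \tau=\langle\zeta,U\rangle,\qquad \xi=\zeta-\tau U.
$$

Let $\theta\in[0,\pi]$ be the angle between $\nu$ and $U$, and put $\chi=\cos\theta$. We use the following linear function of $\zeta$:

$$
u_p(x,v,\zeta)=\frac{|v|}{r_p}\Big(\alpha\xi+\tfrac12\big[\eta+\tau-\alpha(\eta-\tau)\big]U\Big). \tag{11}
$$

**Lemma 5.** *There are $\mu,c>0$, depending only on $\bar q$, such that the following holds whenever $r_p(x)^2\le c(q-2)$ and $\zeta\ne0$. With $\Pi=\partial_vF_p(x,v)$ and $u=u_p(x,v,\zeta)$,*

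$$
E:=B_p(x,v;\zeta,u)-\langle\partial_\Pi V,\partial_xF_p\rangle-\langle\partial_\zeta V,u\rangle\le0.
$$

*Proof.* By homogeneity we may take $|v|=|\zeta|=1$, after rescaling distances so that $r_p(x)=1$. The rescaling changes the curvature to $-k$ and replaces $\mu$ by $\lambda$, where $k=r_p^2$ and $\lambda=\mu r_p^2$ in the original units. Until the last step we treat $k$ and $\lambda$ as independent small parameters.

All the data lie in a totally geodesic subspace of dimension three. Thus $E$ is a smooth, rotation-invariant function of $(\nu,U,\zeta)\in(\mathbb S^2)^3$. It depends smoothly on $\lambda,k\ge0$ and on $q\in[2,\bar q]$, and does not depend on the dimension of $\mathbb H$.

*Step 1: the value $E_0$ at $\lambda=k=0$.* Here $F_p(z,v)=|z|^\alpha|v|$, with $p$ at the origin, so $\Pi=U$ and $\partial_xF_p=\alpha\nu$. Writing $w=\langle u,U\rangle$, we find

$$
B_p=\alpha(\alpha-2)\eta^2+\alpha|\zeta|^2+2\alpha\eta w+\alpha^2|\xi|^2.
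$$

The two terms involving $V$ sum to $\alpha(\alpha-1)\chi|\zeta|^2+2\alpha^2|\xi|^2+2\alpha\tau w$. Substituting (11) gives

$$
E_0=-2\alpha(q-2)Y-\alpha(\eta-\tau)^2,\qquad Y=\tfrac12(1+\chi)|\zeta|^2-\eta\tau. \tag{12}
$$

Choose an orthonormal frame in which $\nu$ and $U$ are $\cos(\theta/2)e_1\pm\sin(\theta/2)e_2$. Then

$$
Y=\zeta_2^2+\cos^2(\theta/2)\,\zeta_3^2\ge0.
$$

So $Y=0$ exactly when $\pm\zeta$ bisects the angle between $\nu$ and $U$. For $\theta=\pi$, this means $\zeta\perp U$.

*Step 2: the derivative $E_1=\partial_\lambda E$ at $\lambda=k=0$, on the set $Y=0$.* We claim that on this set

$$
E_1=-\big[q+2+(q-2)\chi\big]|\xi|^2. \tag{13}
$$

By continuity it suffices to treat $\theta>0$. Since $E$ is even and homogeneous of degree two in $\zeta$, within this step we let $\zeta$ point along the bisector and normalise $|\xi|=1$.

Identify the plane of the data with $\mathbb C$, so that $\theta=\arg U-\arg z$, and put $t=\cot(\theta/2)$. At a bisecting configuration with any $|z|$ and $|\xi|$,

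$$
\zeta=|\xi|(t+\mathrm i)\nu=|\xi|(t-\mathrm i)U,\qquad u=|\xi|(t-\mathrm i\alpha)U/|z|. \tag{14}
$$

We first differentiate $B_p$. At $\lambda=0$ we have $\partial_\lambda F_p=-\frac12e^\Lambda\sin^2\theta$, where $\Lambda=(q+1)\log|z|+\log|v|$. By (14), the variation multiplies $z$ by $1+\epsilon(t+\mathrm i)$ and $v$ by $1+\epsilon(t-\mathrm i\alpha)$. With dots denoting $\epsilon$-derivatives at zero,

$$
\dot\Lambda=(q+2)t,\qquad \ddot\Lambda=q^2-q+2-(q+2)t^2,\qquad \dot\theta=-q,\qquad \ddot\theta=2qt.
$$

Using $t\sin\theta=1+\chi$, the second derivative of $e^\Lambda\sin^2\theta$ is

$$
(q^2-q+2)(1-\chi^2)+(q+1)(q+2)(1+\chi)^2-4q(q+1)\chi(1+\chi)+2q^2(2\chi^2-1).
$$

The terms in $\chi^2$ cancel, and we obtain

$$
\partial_\lambda B_p=-(q+2)+(q+1)(q-2)\chi. \tag{15}
$$

For the terms involving $V$, let $z(s)$ be the unit-speed extremal of $|z|^\alpha|\mathrm dz|$ through the given data, and let $\zeta$ solve $\zeta'=u$. Along this extremal,

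$$
|z|'=\chi,\qquad(\arg z)'=\frac{\sin\theta}{|z|},\qquad(\arg U)'=-\frac{\alpha\sin\theta}{|z|}.
$$

At a bisecting configuration, (14) gives

$$
\frac{\zeta'}{\zeta}=\frac{\cos^2(\theta/2)+\alpha\sin^2(\theta/2)+\frac{\mathrm i}2(1-\alpha)\sin\theta}{|z|}.
$$

The imaginary part is the mean of $(\arg z)'$ and $(\arg U)'$, so $\zeta$ remains on the bisector. From the real part and $|\xi|=|\zeta|\sin(\theta/2)$, we get $|\xi|'/|\xi|=-\alpha\chi/|z|$.

Keep $z(s)$ and $\zeta(s)$ fixed, and put $\Pi_\lambda=\partial_vF_p(z,z')$. The terms involving $V$ sum to

$$
\frac{\mathrm d}{\mathrm ds}V(\Pi_\lambda,\zeta)-\langle\partial_\Pi V,\ \Pi_\lambda'-\partial_xF_p\rangle. \tag{16}
$$

The vector $\Pi_\lambda'-\partial_xF_p$ is $O(\lambda)$, by the Euler–Lagrange equation at $\lambda=0$. It is orthogonal to $U$, as one sees by differentiating $F_p=\langle\Pi_\lambda,z'\rangle$. Since $\partial_\Pi V$ is parallel to $U$ at $\lambda=0$, the inner product in (16) is $O(\lambda^2)$.

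Next, $|\Pi_\lambda|=|z|^\alpha(1-\frac12\lambda|z|^2\sin^2\theta)+O(\lambda^2)$. On the bisector, $\frac12|\zeta|^2\sin^2\theta=2\tau^2|\xi|^2/|\zeta|^2$. The total $\lambda$-derivative of $V(\Pi_\lambda,\zeta)$ at zero is therefore

$$
|z|^{\alpha+1}\Big(-\tfrac12(q-2)|\zeta|^2\sin^2\theta+W(U,\zeta)\Big)=-(q+2)|z|^{\alpha+1}|\xi|^2.
$$

Its $s$-derivative at the given data is $(q+2)(q-2)\chi$. Subtracting this from (15) proves (13).

*Step 3: uniform control of the errors.* Return to $|\zeta|=1$, and let $Z$ be the set where $\nu=U=\pm\zeta$. On $Z$ the variation is purely radial. Both $B_p$ and the sum of the $V$ terms then equal $\alpha(\alpha+1)$, for all $\lambda$ and $k$. Hence $E=0$ on $Z$.

At a point of $Z$, the half-turn about $U$ preserves $E$ and acts as minus the identity on the tangent space of $(\mathbb S^2)^3$. So the gradient of $E$ also vanishes on $Z$. Both vanishing statements pass to derivatives in $\lambda$ and $k$.

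Put $\Omega=|\nu-U|^2+Y$. This vanishes exactly on $Z$, and the frame formula for $Y$ shows that it is comparable to the squared distance to $Z$. Taylor's theorem gives

$$
E\le E_0+\lambda E_1+C_2(\lambda^2+k)\Omega. \tag{17}
$$

We also claim that

$$
E_1\le-c_1\Omega+C_1Y. \tag{18}
$$

On $\{Y=0\}$, equation (13) gives $E_1\le-4\sin^2(\theta/2)=-\Omega$. Near $Z$, the vector $\zeta$ is within $C\sqrt Y$ of $\pm e_1$. On the short spherical arc joining them, the gradient of $E_1$ is at most $C(\theta+\sqrt Y)$. Thus

$$
E_1\le-4\sin^2(\theta/2)+C(\theta\sqrt Y+Y),
$$

and (18) follows near $Z$ from the arithmetic–geometric mean inequality. On the compact complement of an open neighbourhood of $Z$, the function $E_1+\Omega/2$ is strictly negative where $Y=0$. It is therefore at most $C_1Y$ for large $C_1$. All these bounds are uniform over $q\in[2,\bar q]$.

*Step 4: choice of constants.* Combining (12), (17) and (18),

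$$
E\le\big(C_1\lambda-2(q-2)\big)Y+\big(C_2\lambda^2+C_2k-c_1\lambda\big)\Omega.
$$

Take $\mu=2C_2/c_1$, so that $C_2k=c_1\lambda/2$. Both coefficients are then nonpositive when $k\le c(q-2)$ and $c$ is small enough. ∎

**Lemma 6.** *After decreasing $c$ in Lemma 5, the following also holds when $r_p(x)^2\le c(q-2)$. If $U\ne\pm\nu$ is a unit vector and $\Pi=\partial_vF_p(x,U)$, then*

$$
V(\Pi,\nu+U)+V(\Pi,\nu-U)<4\langle\partial_xF_p(x,U),\nu\rangle.
$$

*Proof.* Rescale as before, and put $y=\sin\theta>0$. Radial parallel transport preserves $\theta$. The right-hand side is therefore

$$
4\frac{\mathrm d}{\mathrm d\rho}\Big|_{\rho=1}\rho^\alpha(1-\lambda\rho^2y^2)^{1/2}=4\alpha-2(q+1)\lambda y^2+O(\lambda^2y^2).
$$

For the left-hand side, we have

$$
\Pi=\frac{U-\lambda(U-\chi\nu)}{(1-\lambda y^2)^{1/2}}.
$$

Hence $|\Pi|^2=1-\lambda y^2+O(\lambda^2y^2)$ and $\Pi/|\Pi|=U+O(\lambda y)$. Since $|\nu+U|^2+|\nu-U|^2=4$, the first terms of the two copies of $V$ sum to

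$$
4\alpha-2(q-2)\lambda y^2+O(\lambda^2y^2).
$$

For $\zeta=\nu\pm U$ we have $|\zeta_\perp|=y+O(\lambda y)$ and $|\zeta_\parallel|^2/|\zeta|^2=(1\pm\chi)/2+O(\lambda)$. The two values of $W$ thus sum to $-8y^2+O(\lambda y^2)$.

The left-hand side minus the right-hand side is therefore $-2\lambda y^2+O(\lambda^2y^2)$, uniformly in $\theta$. This is negative for small $\lambda>0$. ∎

### A.4 Exactness

**Proposition 5.** *There is $c>0$ such that, if $\delta^2\le c(q-2)$, every arc is a hyperbolic geodesic segment, and $q2^{q-1}d_F\ge D_S$ on $S\times S$.*

*Proof.* By Lemma 3, active points satisfy $r_p\le2C_0\delta$. Choose $c$ so that Lemmas 4, 5 and 6 apply to them. We first show that, almost everywhere on an arc, every active $v_p$ is parallel to $\nu_p$.

Suppose not. Then there are $p$ and a Lebesgue point $s_0\in(0,\ell)$ of $v_p$ at which (9) holds, $v_p\ne0$, and $U=v_p/|v_p|\ne\pm\nu$. We construct a field $\zeta$ violating (10), in three pieces.

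*On $(0,s_0]$*, solve the linear equation

$$
\zeta'=\sum_{p'}u_{p'}(\gamma,v_{p'},\zeta),\qquad\zeta(s_0)=\nu+U,
$$

where $u_{p'}$ is given by (11). Its coefficients are measurable and locally bounded, so the solution exists and never vanishes.

On the initial radial segment, the equation reads $\xi'=\alpha\xi/s$ and $\tau'=\tau/s$. Thus $\zeta$ is Lipschitz up to $0$, the ratio $|\zeta|/s$ is bounded, and $V(\Pi,\zeta)\to0$ as $s\to0$. By (9) and Lemma 5,

$$
\sum_{p'}B_{p'}\le\frac{\mathrm d}{\mathrm ds}V(\Pi,\zeta)\quad\text{almost everywhere}.
$$

This piece therefore contributes at most $V(\Pi(s_0),\nu+U)$ to (10).

*On $[s_0,s_0+\Delta]$*, for small $\Delta>0$, take

$$
u_p(s)=-\frac{2v_p(s)}{\Delta|v_p(s_0)|},
$$

and all other $u_{p'}$ equal to zero. Since $s_0$ is a Lebesgue point,

$$
\zeta(s)=\nu+U-2U(s-s_0)/\Delta+o(1)
$$

uniformly as $\Delta\to0$. The average of $\zeta$ over the interval tends to $\nu$, and its final value tends to $\nu-U$. By (8), and because $\partial_xF_p$ is Lipschitz and homogeneous in $v$, this piece contributes

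$$
-4\langle\partial_xF_p(\gamma(s_0),U),\nu\rangle+o(1).
$$

*On $[s_0+\Delta,\ell)$*, apply the first construction to the reversed arc, starting from the value $\zeta(s_0+\Delta)$ just obtained. Both $F_p$ and $V$ are unchanged by reversal. This piece contributes at most $V(\Pi(s_0),\nu-U)+o(1)$.

For each small $\Delta$, the resulting field is admissible in Lemma 4. By Lemma 6, the three contributions have a negative sum once $\Delta$ is small enough. This contradicts (10).

Thus every active $v_p$ is parallel to $\nu_p$. For such velocities,

$$
\Pi=r_p^\alpha\,v_p/|v_p|,\qquad\partial_xF_p=\alpha r_p^{\alpha-1}|v_p|\,\nu_p.
$$

All active velocities therefore point along $\Pi$, and $\gamma'=\Pi/|\Pi|$. Moreover $\Pi'$ is parallel to $\Pi$, so $\gamma'$ is a parallel field and $\gamma$ is a hyperbolic geodesic.

Each active point lies on the complete geodesic containing $\gamma$, and not in the interior of $\gamma$. Hence $r_p\ge\min(s,\ell-s)$, and

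$$
F(\gamma,\gamma')=\sum_pr_p^\alpha|v_p|\ge\min(s,\ell-s)^\alpha.
$$

By (2), $q2^{q-1}$ times the $F$-length of the arc is at least $\ell^q$. Summing over the arcs of a shortest path completes the proof. ∎

*Proof of Theorem 1.* Multiplying distances by $\sqrt\kappa$ multiplies both quantities in (1) by $\kappa^{q/2}$, so we may assume $\kappa=1$. Put $L=18h$, and take the constant in the theorem small enough that $L^2\le3(q-2)$ and that Proposition 5 applies with $\delta=2L$.

Fix $a,b\in P$, and let $t_p=D_P(a,p)$ and $t_{\max}=\max_pt_p$. Let $\mathcal T$ consist of the $t_p$ and the multiples of $L^q$ in $[0,t_{\max}]$. Take $\psi$ and $\sigma$ from Lemma 2, and put $S=\psi(\mathcal T)$. Then $S$ is within Hausdorff distance $2L$ of $\sigma([0,t_{\max}])$.

By the triangle inequality for $D_P$ and Lemma 1,

$$
|t_p-t_{p'}|\le D_P(p,p')\le\min\{d(p,p')^q,\ L^{q-1}d(p,p')\}.
$$

The upper bound in (5) now shows that $p\mapsto\psi(t_p)$ is 1-Lipschitz. Extend it to a 1-Lipschitz map $f:\mathcal X\to\mathbb H$. Since $f(P)\subset S$, we have $r_S\circ f\le r_P$. The lower bound in (5) gives

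$$
D_S(f(a),f(b))\ge|t_a-t_b|=D_P(a,b).
$$

For any Lipschitz path $\gamma$ from $a$ to $b$, inequality (7) and Proposition 5 yield

$$
\int_\gamma r_P^\alpha\,\mathrm ds\ \ge\ \int_{f\circ\gamma}r_S^\alpha\,\mathrm ds\ \ge\ d_F(f(a),f(b))\ \ge\ \frac{D_P(a,b)}{q2^{q-1}}. \tag{19}
$$

Thus $N_P\ge D_P$. The reverse inequality was shown in Section 2.1, so $P$ is exact.

Finally, suppose $\gamma$ has unit speed and attains the infimum. It visits each point of $P$ at most once, since a loop has positive cost. Equality holds throughout (19). Therefore $f\circ\gamma$ has unit speed, is a shortest path for $d_F$, and satisfies $r_S\circ f\circ\gamma=r_P\circ\gamma$.

Consider the portion of $\gamma$ between two consecutive visits to $P$, of length $\ell$. Its image is an arc of length $\ell$, whose ends are at distance $\ell$ by Proposition 5. As $f$ is 1-Lipschitz, the ends of the original portion are at distance at least $\ell$. That portion is therefore a minimising geodesic. ∎
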